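\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Local minima of a sigmoid network, without a computer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can the training of a sigmoid classifier be trapped at finite weights?
\'Swirszcz, Czarnecki and Pascanu found ten points in the plane on which the
cross-entropy loss of a 2-2-1 network has a suboptimal local minimum, with
positive definite Hessian and accuracy $0.4$. Their proof rests on the
numerically computed spectrum of a $9\times9$ matrix. We prove the existence
of such a dataset by hand, with no numerical evaluation. Our ten points can
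moreover be classified perfectly by the same network. We also give a short
proof of their theorem on badly initialized rectifier networks.
\end{abstract}

\section{Introduction}

Neural networks are trained by local methods on non-convex losses, so it
matters which traps these losses contain. Some traps are easy to explain. A
unit may be switched off, may duplicate another unit, or may drift towards a
step function. In each case the error surface has a flat direction. It is
harder to exhibit a suboptimal point at which the surface curves upwards in
every direction.

The main example of \citet[Theorem~1]{SCP} is of this harder kind. Their
theorem and its proof assert the following.
\begin{quote}
There are ten distinct points in the plane, five in each class, for which the
cross-entropy loss of the 2-2-1 sigmoid network has a local minimum at finite
weights, with positive definite Hessian and accuracy $0.4$. Other weights give
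a smaller loss and accuracy at least $0.8$.
\end{quote}
The dataset came from a numerical search, and the weights are given in
decimals. To check the argument one has to evaluate nine first and forty-five
second derivatives and find the spectrum of the Hessian, whose least
eigenvalue is below $10^{-3}$. To make it rigorous one must also bound the
error, so as to pass from rounded weights to an exact critical point.

We prove the whole of the displayed statement, with accuracy $1$ in place of
$0.8$. The simplification comes from choosing the ten points differently, so we
do not certify the decimals that belong to the original dataset. For our
points, symmetry reduces the Hessian test to one $2\times2$ matrix and one
$3\times3$ determinant. Beyond calculus we use only Brouwer's theorem that a
continuous map of a closed Euclidean ball into itself has a fixed point.

\section{Literature Review}

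Several analytic constructions are known for sigmoid networks under the squared
loss. \citet{FA} obtain local minima by duplicating a hidden unit, and
\citet{PS} extend this to deep networks. \citet[Theorem~2]{YSJ} treat the 2-2-1
architecture on three collinear points, at weights with constant output on the
data. None of these minima is isolated. \citet{DLS} handle generic inputs by
choosing real-valued targets to suit the weights, a freedom that binary labels
do not leave. We know of no earlier computer-free proof of the statement above.

We borrow three ideas. The layout of our dataset is a symmetrized and
compressed version of the one in \citet{SCP}. The second derivative of a single
unit, weighted by the residuals, is the matrix used by \citet{FA}. The
reduction of a critical point problem by symmetry is classical, and \citet{AF}
develop it for rectifier networks. For the alternative of certifying a
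numerical minimum by computer, see \citet{SS}.

For rectifier regression, \citet[Theorem~2]{SCP} show that an inactive layer
produces bad minima when the first layer has at least three units.
\citet[Theorem~3.2]{CK} allow all widths and many other activations, by way of
the universal approximation theorem. Section~\ref{sec:init} uses the same
first-order improvement as they do, and finds the improving unit by sorting the
data, in the spirit of \citet[Theorem~1]{YSJ}.

\section{Examples of bad local minima}

Let $\sigma(z)=(1+e^{-z})^{-1}$, and let $\varphi=\sigma-\frac12$, an odd
function. The 2-2-1 network outputs $\sigma(f(x))$, where
\[
f(x)=c+v_0\,\varphi(w_0\cdot x+b_0)+v_1\,\varphi(w_1\cdot x+b_1),
\qquad x,w_0,w_1\in\RR^2 .
\]
Writing $\varphi$ instead of $\sigma$ only shifts $c$ by $(v_0+v_1)/2$. This is
an invertible linear change of the nine weights. With
$\ell(z)=\log(1+e^{-z})$, the cross-entropy loss $\LL$ is the sum of
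$\ell(f(x))$ over the points labelled $1$ and of $\ell(-f(x))$ over the points
labelled $0$.

\subsection{A nondegenerate minimum in sigmoid-based classification}

\subsubsection{Constructing the example}

We will place three tight pairs of oppositely labelled points across the
decision boundary, all facing the wrong way, and four correctly classified
points farther out. The outer points push the output weights up and the pairs
push them down. Put
\[
g(s,t)=\varphi(s+t)+\varphi(s-t)=\frac{\sinh s}{\cosh s+\cosh t}.
\]
As the pairs close up, the net cost of a hidden unit with weights $(s,t)$ will
turn out to be proportional to
\[
\Gamma_\lambda(s,t)=s\bigl(k+\sigma'(ht)\bigr)-\lambda\,g(s,t),
\]
where $h$ and $k$ describe the pairs. We choose the minimum of this function
first, and then solve for $h$ and $k$.

\begin{lem}\label{lem}
There are $h,k,\lambda_*>0$ and $u_*=(\alpha_*,\beta_*)\in(0,\infty)^2$ such
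that $\Gamma_{\lambda_*}$ has value zero, gradient zero and positive definite
Hessian at $u_*$.
\end{lem}

\begin{proof}
Put $m=g/s$ for $s>0$. It suffices to obtain the three properties for
$\Gamma_{\lambda_*}/s=k+\sigma'(ht)-\lambda_*m$. We have
\[
\frac{\partial}{\partial s}\frac1m
=\frac{s\cosh s-\sinh s}{\sinh^2s}\,\bigl(C(s)-\cosh t\bigr),
\qquad
C(s)=\frac{\sinh s\cosh s-s}{s\cosh s-\sinh s},
\]
and the first factor is positive. Since $C(s)\to\infty$ as $s\to\infty$, there
is $\alpha_*>0$ with $C(\alpha_*)>1$ and $C'(\alpha_*)>0$. Define $\beta_*>0$
by $\cosh\beta_*=C(\alpha_*)$. At $u_*$ we then have $m_s=0$ and $m_{ss}<0$,
and clearly $m_t<0$. For any $h>0$, the choices
\[
\lambda_*=h\sigma''(h\beta_*)/m_t(u_*)>0,
\qquad k=\lambda_*m(u_*)-\sigma'(h\beta_*)
\]
make the value and the gradient vanish at $u_*$. The Hessian there is
\[
\lambda_*\begin{pmatrix}-m_{ss}&-m_{st}\\
-m_{st}&-m_{tt}+h^2\sigma'''(h\beta_*)/\lambda_*\end{pmatrix}.
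\]
Let $h\to\infty$. The values of $\sigma'$, $-\sigma''$ and $\sigma'''$ at
$h\beta_*$ are all asymptotic to $e^{-h\beta_*}$, so $\lambda_*$ has order
$he^{-h\beta_*}$. Hence $k$ becomes positive, and the last entry of the matrix
tends to $+\infty$ while the others stay fixed. Any large $h$ will do.
\end{proof}

\subsubsection{The example}

Fix the constants of Lemma~\ref{lem}. For $\varepsilon>0$, give label $1$ to
the five points of
\[
P=\{(1,1),\ (1,-1),\ (-\varepsilon,h),\ (-\varepsilon,-h),\
(-8k\varepsilon,0)\}
\]
and label $0$ to the five points of $-P$. We call the four points $(\pm1,\pm1)$
\emph{outer} and the other six \emph{inner}.

\begin{thm}\label{thm:main}
For every sufficiently small $\varepsilon>0$, the loss on these ten points has
a local minimum $\hat W\in\RR^9$ with positive definite Hessian, accuracy $0.4$
and $\LL(\hat W)>6\log2$. It is not a global minimum: there are weights with
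accuracy $1$ and arbitrarily small loss.
\end{thm}

\begin{proof}
\textbf{The weights.} For $u=(\alpha,\beta)$ and $\lambda$, with $(u,\lambda)$
in a small fixed compact neighbourhood of $(u_*,\lambda_*)$, consider the
weights
\[
w_0=(\alpha,\beta),\quad w_1=(\alpha,-\beta),\quad b_0=b_1=c=0,\quad v_0=v_1=v,
\]
where $v$ is defined by $\sigma(-v\,g(u))=\lambda\varepsilon$. Then
$f(x)=v\,g(\alpha x_1,\beta x_2)$, and $v$ is positive and of order
$\log(1/\varepsilon)$. Thus $f(x)$ has the sign of $x_1$. Exactly the six inner
points are misclassified, so the accuracy is $0.4$ and the loss exceeds
$6\log2$.

For $p\in P$ let $\rho_p=\sigma(-f(p))$, so that $\ell'(f(p))=-\rho_p$ and
$\ell''(f(p))=\rho_p(1-\rho_p)$. At the outer points
$\rho_p=\lambda\varepsilon$. At the inner points $f(p)=O(v\varepsilon)$, so
$\rho_p\to\frac12$ as $\varepsilon\to0$. Holding these residuals fixed, define
for $z=(s,t)$
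\[
G(z)=-\sum_{p\in P}\rho_p\,\varphi(z\cdot p)
=\rho_{(-8k\varepsilon,0)}\,\varphi(8k\varepsilon s)
+\rho_{(-\varepsilon,h)}\,g(\varepsilon s,ht)-\lambda\varepsilon\,g(s,t).
\]
Here $\varphi'(0)=\frac14$ and
$g(\varepsilon s,ht)=\sigma(ht+\varepsilon s)-\sigma(ht-\varepsilon s)$.
Therefore $G/\varepsilon\to\Gamma_\lambda$ together with its first two
derivatives in $z$, uniformly in $(u,\lambda)$ and in bounded $z$. In
particular, the continuous maps
\[
\Psi_\varepsilon(u,\lambda)=\varepsilon^{-1}\bigl(G(u),\nabla G(u)\bigr)
\quad\text{converge uniformly to}\quad
\Psi(u,\lambda)=\bigl(\Gamma_\lambda(u),\nabla\Gamma_\lambda(u)\bigr).
\]
By Lemma~\ref{lem}, $\Psi$ vanishes at $(u_*,\lambda_*)$, and its Jacobian
$\left(\begin{smallmatrix}0&-g\\ \nabla^2\Gamma_{\lambda_*}&-\nabla g
\end{smallmatrix}\right)$ there is invertible. So $\Psi$ has a continuous local
inverse on any small closed ball $B$ about $0\in\RR^3$. For small
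$\varepsilon$ the map $y\mapsto y-\Psi_\varepsilon(\Psi^{-1}(y))$ sends $B$
into itself and thus has a fixed point. Hence $\Psi_\varepsilon$ has zeros
$(u,\lambda)$ that tend to $(u_*,\lambda_*)$ as $\varepsilon\to0$. Let $\hat W$
be the corresponding weights. As $G$ is even in $t$, for small $\varepsilon$ we
get
\begin{equation}\label{eq:G}
G(w_j)=0,\qquad\nabla G(w_j)=0,\qquad\nabla^2G(w_j)\succ0\qquad(j=0,1).
\end{equation}

\textbf{Splitting the Hessian.} For arbitrary weights,
$\LL=\sum_{p\in P}[\ell(f(p))+\ell(-f(-p))]$. Negating the biases $b_0,b_1,c$
exchanges the two terms in each bracket, so $\LL$ is even in $(b_0,b_1,c)$. At
$\hat W$, then, the first derivatives in the biases vanish, as do the mixed
second derivatives between biases and other weights. We may treat the two groups
separately. Dots denote derivatives at $\hat W$ along a line in weight space.

\textbf{Varying $v_j$ and $w_j$.} With zero biases we have
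$\LL=2\sum_p\ell(f(p))$ and $-\sum_p\rho_pf(p)=v_0G(w_0)+v_1G(w_1)$. The chain
rule and \eqref{eq:G} give $\dot\LL=0$ and
\[
\tfrac12\ddot\LL=\sum_p\rho_p(1-\rho_p)\,\dot f(p)^2
+v\sum_j\dot w_j^{\,T}\,\nabla^2G(w_j)\,\dot w_j .
\]
This is positive unless $\dot w_0=\dot w_1=0$ and
$\dot f(1,\pm1)=\dot v_0\varphi(\alpha\pm\beta)+\dot v_1\varphi(\alpha\mp\beta)=0$.
Since $\varphi(\alpha+\beta)>|\varphi(\alpha-\beta)|$, these equations force
$\dot v_0=\dot v_1=0$ as well.

\textbf{Varying the biases.} Now the chain rule gives
\[
\tfrac12\ddot\LL=\sum_p\rho_p(1-\rho_p)
\Bigl(\dot c+\sum_j\sigma'(w_j\cdot p)\,v\dot b_j\Bigr)^2
-v\sum_j\dot b_j^{\,2}\sum_p\rho_p\,\sigma''(w_j\cdot p).
\]
The last sum over $p$ is $O(\varepsilon)$, because the outer residuals are
$\lambda\varepsilon$, the function $\sigma''$ is odd, and the points
$(-\varepsilon,\pm h)$ have equal residuals. In the first sum keep only
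$p=(1,1)$, $(1,-1)$ and $(-8k\varepsilon,0)$. Their factors $\rho_p(1-\rho_p)$
are at least a positive constant times $\varepsilon$. The matrix of their three
linear forms in $(\dot c,v\dot b_0,v\dot b_1)$ tends to
\[
\begin{pmatrix}1&a_+&a_-\\ 1&a_-&a_+\\ 1&\frac14&\frac14\end{pmatrix},
\qquad a_\pm=\sigma'(\alpha_*\pm\beta_*).
\]
Its determinant $(\frac14-a_+)^2-(\frac14-a_-)^2$ is nonzero, as
$a_+<a_-\le\frac14$. So, with $\delta,K>0$ independent of $\varepsilon$,
\[
\tfrac12\ddot\LL\ \ge\ \varepsilon\Bigl(\delta\,\dot c^{\,2}
+(\delta v^2-Kv)\bigl(\dot b_0^{\,2}+\dot b_1^{\,2}\bigr)\Bigr).
\]
This is positive definite for small $\varepsilon$, since $v\to\infty$. Thus
$\hat W$ is a critical point with positive definite Hessian, and so a strict
local minimum.

\textbf{Better weights.} The odd function
$F(x)=\varphi(x_1)/\varphi(1)-\varphi(x_1/\varepsilon)$ exceeds $\frac12$ at the
outer points of $P$. At the inner points of $P$ it tends to $\varphi(1)$ or
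$\varphi(8k)$. For small $\varepsilon$ it is therefore positive on $P$ and
negative on $-P$. The network with $f=TF$, $T>0$, has accuracy $1$, and its
loss tends to $0$ as $T\to\infty$.
\end{proof}

\begin{rem}
The mean loss at $\hat W$ exceeds the infimum by more than $0.6\log2>0.41$. The
gap exhibited by \citet{SCP} is $0.577738-0.381913<0.2$.
\end{rem}

\begin{rem}
The hidden units at $\hat W$ do not saturate: their inputs on the data stay
bounded as $\varepsilon\to0$. Nor does the trap depend on exact symmetry. For
fixed $\varepsilon$ the Hessian is invertible and no point lies on the decision
boundary. By the implicit function theorem, the conclusions of
Theorem~\ref{thm:main} hold on an open set of ten-point datasets.
\end{rem}

\subsection{Degenerate minima on fewer points}

If a non-isolated minimum at finite weights is enough, convexity alone provides
one. The next example adapts the midpoint dataset of \citet{YSJ} to the
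cross-entropy loss, with Jensen's inequality in place of their Taylor
expansion.

\begin{prop}\label{prop}
Let $x_1,\dots,x_n\in\RR^2$ be distinct, $n\ge3$, with $x_n$ the mean of the
others. Give $x_n$ label $1$ and the others label $0$. Take $w_j=0$, $b_j=-1$,
$v_j=1$, and choose $c$ so that the output is $1/n$. These weights form a local
minimum of $\LL$ that is not global.
\end{prop}

\begin{proof}
For all nearby weights, $f$ is convex on the convex hull of the data, because
$\sigma$ is convex on $(-\infty,0)$. So $f(x_n)\le z$, where $z$ is the mean of
$f(x_1),\dots,f(x_{n-1})$. As $\ell$ is convex and decreasing,
$\LL\ge(n-1)\ell(-z)+\ell(z)$. The right side is least when $\sigma(z)=1/n$,
and it then equals the loss at the given weights.

Now choose $w$ orthogonal to no $x_i-x_n$ with $i<n$, and put
$t=w\cdot(x-x_n)$. The function $\varphi(t+1)-\varphi(t-1)=g(1,t)$ is strictly
larger at $x_n$ than at the other points. Subtracting a suitable constant and
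scaling up sends the loss to $0$.
\end{proof}

\section{Bad initialization}\label{sec:init}

We turn to the second theorem of \citet{SCP}. Consider a network with one or
more hidden ReLU layers of arbitrary positive widths and an affine scalar output
$\mathcal M$. The data are $(x_i,y_i)\in\RR^d\times\RR$, $i=1,\dots,N$, and the
loss is $\LL=\sum_i(\mathcal M(x_i)-y_i)^2$. Let $\bar y$ be the mean label, and
put $R(x)=\sum_{i:\,x_i=x}(y_i-\bar y)$. In their terminology, the dataset is
\emph{decent} if $R$ is not identically zero.

\begin{thm}
Suppose that at the weights $\theta$ all units of some hidden layer have
strictly negative input on all datapoints, so that $\mathcal M$ takes a single
value $\mu$ on the data. Then
\begin{itemize}
\item[i)] $\theta$ is a local minimum if and only if $\mu=\bar y$;
\item[ii)] if the dataset is decent, $\theta$ is not a global minimum.
\end{itemize}
\end{thm}

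The condition $\mu=\bar y$ is tacit in the original, where the output bias is
understood to have been trained.

\begin{proof}
Near $\theta$ the layer stays inactive, so the output stays constant on the
data, and the output bias moves this constant freely. The strictly convex
function $\mu\mapsto\sum_i(\mu-y_i)^2$ is least at $\bar y$. This proves i),
and shows that $\LL(\theta)\ge\LL_0:=\sum_i(\bar y-y_i)^2$.

For ii), choose $w$ so that distinct inputs have distinct values of $w\cdot x$.
Among the inputs with $R\ne0$, let $x^*$ maximize $w\cdot x$. Choose
$t<w\cdot x^*$ larger than every value $w\cdot x_i$ below $w\cdot x^*$, and put
$q(x)=\max(0,w\cdot x-t)$. Then
\[
S:=\sum_i(y_i-\bar y)\,q(x_i)=R(x^*)\,q(x^*)\ne0 .
\]
Being nonnegative, $q$ passes unchanged through one unit of each later hidden
layer. So the network can output $\bar y+\eta q$ for any real $\eta$. The loss
is then $\LL_0-2\eta S+\eta^2\sum_iq(x_i)^2$, which is below $\LL_0$ when
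$\eta$ is small and has the sign of $S$.
\end{proof}

\section{Discussion}

The proof of Theorem~\ref{thm:main} shows what holds the network in place. Each
hidden unit sits at a locally best trade between the cost of the three
misclassified pairs and the gain on the four outer points. Moving the biases
gains at most a term linear in the output weight $v$, and costs a term quadratic
in $v$. Tightening the pairs makes $v$ large and closes this way out.

\citet{SCP} conjectured that this architecture needs ten points for a
suboptimal minimum at finite weights. Proposition~\ref{prop} shows that three
suffice when the minimum need not be isolated. We leave open whether fewer than
ten can give a suboptimal minimum with positive definite Hessian.

\end{document}
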